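# The Last Iterate of Alternating Shrinkage-Thresholding: the O(1/T) Rate Holds Exactly for Consistent Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank minimization problems with several matrices and non-convex singular value penalties can be solved by updating the matrices in turn with shrinkage-thresholding steps (Alter-ISTA). Chen (2018) reports an $O(1/T)$ rate for such methods, but the underlying finite-length argument controls only the shortest of the first $T$ steps. We determine when the rate holds for the $T$-th step. For semi-algebraic objectives with smooth couplings, the worst case depends only on which blocks interact and on the order of the updates. If the ordering is consistent in the sense of Young's theory of over-relaxation, the last step is $o(1/T)$, and the iterates follow a non-oscillating curve up to an error smaller than every power of $T$. This covers the multi-domain completion model with weighted or reweighted nuclear norms. For every other ordering and every $\eta>0$, there is an instance whose iterates spiral and whose steps exceed $T^{-1/2-\eta}$ infinitely often. The exponent $1/2$ is optimal.

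## 1 Introduction

Many learning tasks require several low-rank matrices to be estimated together. In multi-domain recommendation, for example, one matrix describes the preferences shared by all domains, and each domain has a further matrix of its own. Such problems take the form

$$\min_{Z=(X^0,\dots,X^D)} F(Z)=f(Z)+\sum_{d=0}^D g^d(X^d), \tag{1}$$

where $f$ is a loss and $g^d$ is a surrogate for the rank. Non-convex surrogates such as the weighted nuclear norm $\sum_i w_i\sigma_i(X)$, with $0<w_1\le w_2\le\cdots$, avoid over-penalizing the large singular values (Gu et al., 2014).

Chen (2018) solves (1) by shrinkage-thresholding, proves that $\sum_t\|Z_{t+1}-Z_t\|<\infty$, and infers an $O(1/T)$ rate. Summability gives this rate for $\min_{t\le T}\|Z_{t+1}-Z_t\|$. It says much less about the last step, which measures the stationarity of the point actually returned. For one block and a convex objective the two agree, because the steps decrease (see Davis and Yin, 2016). A non-convex iteration might slow down and speed up infinitely often.

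The Kurdyka–Łojasiewicz (KL) analysis of Attouch and Bolte (2009), Bolte et al. (2014) and Frankel et al. (2015) does not close this gap. With KL exponent $\alpha$ it bounds the last step by $O(T^{-1/(4\alpha-2)})$. This is weaker than $1/T$ when $\alpha>3/4$, and it approaches $T^{-1/2}$ as $\alpha\to1$.

More is known for gradient flows. Kurdyka et al. (2000) proved Thom's conjecture that trajectories have a limiting direction, and Choi and Hung (2024) identified their rates. Two recent preprints (arXiv:2612.21513 and arXiv:2612.33902) establish non-oscillation of gradient trajectories. These results concern continuous time, and we will see that their conclusions can fail for a cyclic sweep.

In this paper we show that the last-iterate rate is governed by *consistent ordering*, a condition introduced by Young (1954) for linear systems. Under this condition the last step is $O(T^{-\alpha/(2\alpha-1)})$, which improves the KL bound by a factor $\sqrt T$ and is always $o(1/T)$. Without it, no exponent above $1/2$ is valid for all instances. The positive proof views the iterates in a moving and rescaled frame, where Young's diagonal scaling turns a sweep into a descent step for a time-dependent objective. The frame is built with the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven (2017, 2023, 2024), cited below as ADH.

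## 2 Preliminaries – Last-Iterate Guarantee for Consistently Ordered Blocks

We first give the assumptions and definitions, and then state the main guarantee as Theorem 1. The blocks may lie in any Euclidean spaces, and all norms are Euclidean or Frobenius. We write $\nabla_d$ for the gradient in block $d$, and $Z^{<d}$, $Z^{\ge d}$ for the corresponding groups of blocks. Let $\Gamma$ be a graph on $\{0,\dots,D\}$, called the *coupling graph*.

**Assumption 1.**

(i) The loss is bounded below and has the form
$$f(Z)=\sum_d f_d(X^d)+\sum_{\{d,e\}\in\Gamma,\ d<e}f_{de}(X^d,X^e).$$
All terms are semi-algebraic, each $f_d$ has a locally Lipschitz gradient, and each $f_{de}$ is $C^3$.

(ii) Each $\nabla_d f$ is $L$-Lipschitz in $X^d$, and the step size satisfies $0<\mu<1/L$.

(iii) Each $g^d$ is proper, lower semi-continuous, bounded below and semi-algebraic.

Weighted and truncated nuclear norms satisfy (iii).

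**Algorithm 1 (Alter-ISTA).** Start from any $Z_0$. For $t=0,1,\dots$ and then for $d=0,\dots,D$, choose any

$$X^d_{t+1}\in\arg\min_X\ g^d(X)+\big\langle\nabla_d f(Z_{t+1}^{<d},Z_t^{\ge d}),X\big\rangle+\frac1{2\mu}\|X-X^d_t\|^2. \tag{2}$$

The following is known for every coupling graph.

**Proposition 1** (Bolte et al., 2014; Frankel et al., 2015). *Under Assumption 1, a bounded sequence generated by Algorithm 1 converges to a critical point $Z_*$. There is a constant $C$ such that, for $t\ge1$,*
$$\|Z_{t+1}-Z_t\|^2\le C\big(F(Z_t)-F(Z_{t+1})\big),\qquad \operatorname{dist}(0,\partial F(Z_{t+1}))\le C\|Z_{t+1}-Z_t\|.$$
*The KL inequality holds at $Z_*$ with desingularizing function $cs^{1-\alpha}$ for some $\alpha\in(1/2,1)$. For any such $\alpha$,*
$$\|Z_t-Z_*\|=O\big(t^{-\frac{1-\alpha}{2\alpha-1}}\big),\qquad 0\le F(Z_t)-F(Z_*)=O\big(t^{-\frac1{2\alpha-1}}\big).$$

In particular, the steps are always $O(t^{-1/(4\alpha-2)})=o(t^{-1/2})$.

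**Definition 1** (consistent ordering). $\Gamma$ is *consistently ordered* if there are integers $\ell(0),\dots,\ell(D)$ with $\ell(e)=\ell(d)+1$ for every edge $\{d,e\}$ with $d<e$. Equivalently, along each cycle the block index rises as many times as it falls.

**Definition 2** (Hardy field). A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. A *Hardy curve* is a vector of germs from one Hardy field.

Every germ in a Hardy field is eventually monotone and of constant sign, so Hardy curves do not oscillate. The next lemma connects them with arbitrary sequences. It is proved in Appendix B.

**Lemma 1** (touching majorant). *Let $S$ be a finite subset of a Hardy field. Let $(\eta_t)_{t\in\mathcal T}$ be a real sequence of at most polynomial growth, indexed by an infinite set $\mathcal T\subseteq\mathbb N$. Then some Hardy field contains $S$ and a germ $y$ such that $y(t)\ge\eta_t$ for all large $t\in\mathcal T$, and $y(t)\le\eta_t+e^{-t}$ for infinitely many $t\in\mathcal T$.*

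**Theorem 1.** *Suppose that Assumption 1 holds and $\Gamma$ is consistently ordered. Let $\{Z_t\}$ be a bounded sequence generated by Algorithm 1. Then there is a Hardy curve $\gamma$ with*

$$Z_t=\gamma(t)+O(t^{-N})\quad\text{for every }N. \tag{3}$$

*With $\rho_t=\|Z_t-Z_*\|$, one of the following holds.*

*(i) $\rho_t=O(t^{-N})$ for every $N$.*

*(ii) There are $\nu>0$ and a unit vector $\Theta$ such that $\rho_t=t^{-\nu+o(1)}$ and*
$$\frac{Z_t-Z_*}{\rho_t}\to\Theta,\qquad \frac{t\,(Z_t-Z_{t+1})}{\rho_t}\to\nu\Theta .$$

*In both cases, with $\alpha$ as in Proposition 1,*

$$\|Z_{T+1}-Z_T\|+\operatorname{dist}(0,\partial F(Z_{T+1}))=O\big(T^{-\frac{\alpha}{2\alpha-1}}\big)=o(1/T). \tag{4}$$

The proof is given in Appendix A.

**Remark.** (i) The limit need not be isolated or locally minimal. No strict complementarity or gap between singular values is required, and ties in (2) may be broken arbitrarily.

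(ii) The exponent in (4) is attained. Gradient descent on $x^{2k}$ near $0$, with $k\ge2$, has $\alpha=1-1/(2k)$ and steps of order $T^{-(2k-1)/(2k-2)}$.

(iii) As in Proposition 1, the constants depend on the instance and on the run.

## 3 Extending the Guarantee to Reweighted Regularizers and Multiple Domains

Chen's reweighted method, Alter-ISTRA, treats the penalty $\sum_i(\sigma_i(X)+\varepsilon)^p$, with $\varepsilon>0$ and rational $p\in(0,1)$. In (2) it replaces $g^d(X)$ by
$$\sum_i p\,(\sigma_i(X_t^d)+\varepsilon)^{p-1}\sigma_i(X).$$
The penalty now changes at each step, but a lifting reduces the method to Algorithm 1.

**Theorem 2.** *Suppose that Assumption 1(i)–(ii) holds and $\Gamma$ is consistently ordered. Every bounded Alter-ISTRA sequence satisfies (3) and one of the alternatives of Theorem 1. In particular, $\|Z_{T+1}-Z_T\|=o(1/T)$.*

*Proof.* Let $R$ bound the iterates. Let $\phi(x)=(x+\varepsilon)^p$ on $[0,R]$, continued on each side by its second-order Taylor polynomial. Then $\phi''$ lies between two negative constants. Choose $\kappa>0$ with $|\phi''|/\kappa^2\le1/(2\mu)$.

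Enlarge block $d$ to $(X^d,s^d)$ and add $\sum_i[\phi(s^d_i/\kappa)+(s_i^d)^2/(2\mu)]$ to $f_d$. The added terms have second derivatives in a compact subinterval of $(0,1/\mu)$. As the penalty, take $-\|s^d\|^2/(2\mu)$ on the set $\{s^d=\kappa\sigma(X^d),\ \|X^d\|\le R\}$ and $+\infty$ elsewhere. Assumption 1 holds with the same graph.

In (2) the terms quadratic in $s^d$ cancel, and the remaining linear term is $\sum_i\phi'(\sigma_i(X^d_t))\sigma_i(X)$. Hence the lifted sequence is generated by Algorithm 1. Property (3) and the distance bound of Proposition 1 pass to its component $Z_t$. The last step of Appendix A derives the alternatives from these two facts alone. ∎

In Chen's multi-domain model, the shared matrix is $X^0=[\tilde X^1,\dots,\tilde X^D]$. The squared loss is
$$f(Z)=\frac12\sum_{d=1}^D\big\|(\tilde X^d+X^d-Y^d)_{\Omega_d}\big\|^2 .$$

**Corollary 1.** *For this loss, any data, any observation patterns and any $0<\mu<1$, both Alter-ISTA with weighted nuclear norms and Alter-ISTRA satisfy $\|Z_{T+1}-Z_T\|=o(1/T)$.*

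*Proof.* The coupling graph is a star, so take $\ell(0)=0$ and $\ell(d)=1$ for $d\ge1$. We may take $L=1$. Both methods decrease a coercive objective, so their iterates are bounded. ∎

## 4 Failure of the Rate for Inconsistent Orderings

Chen's convergence theorem for multiple matrices allows all the blocks to interact. In that generality the last-iterate rate is false, already for three blocks.

**Theorem 3.** *Suppose that $\Gamma$ is not consistently ordered. Fix $\eta>0$, $\mu>0$ and $0<w_1\le w_2$, and let each $g^d$ be $w_1\sigma_1+w_2\sigma_2$ on $2\times2$ matrices. There are a coercive $C^2$ loss satisfying Assumption 1, with bilinear couplings, and a convergent sequence generated by Algorithm 1 such that*
$$\limsup_{T\to\infty}\ T^{1/2+\eta}\,\|Z_{T+1}-Z_T\|=\infty$$
*and $(Z_t-Z_*)/\|Z_t-Z_*\|$ has no limit.*

The proof is given in Appendix C. An unbalanced cycle makes the sweep rotate the slow component of the iterates. The objective has a narrow steep slope, which the rotating iterates descend at every half-turn.

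Theorems 1 and 3 together give the characterization.

**Corollary 2.** *For a graph $\Gamma$, the following are equivalent. Statements (b)–(d) range over all instances satisfying Assumption 1 and all bounded runs of Algorithm 1.*

*(a) $\Gamma$ is consistently ordered.*

*(b) The last step is always $o(1/T)$.*

*(c) There is $\eta>0$ such that the last step is always $O(T^{-1/2-\eta})$.*

*(d) Every run converges faster than every power of $T$ or has a limiting direction.*

## 5 Computational Consequences

The update order can be chosen in advance. A graph admits a consistent order exactly when it is bipartite: the parity of $\ell$ is a two-colouring, and conversely one may update one colour class before the other. Every order is consistent exactly when the graph is a forest, since a cycle numbered in increasing order is unbalanced. For four blocks coupled in a ring, updating opposite pairs guarantees $o(1/T)$, while going around the ring guarantees no exponent above $1/2$.

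Theorem 1 also calibrates the usual stopping test on the step length. In the slow case, the distance to the limit is asymptotic to $T\|Z_{T+1}-Z_T\|/\nu$. The step length therefore understates the error by a factor proportional to $T$.

## 6 Conclusion

Within Assumption 1, the $O(1/T)$ rate of alternating shrinkage-thresholding holds for the last iterate on all instances exactly when the blocks are consistently ordered. The shared-plus-specific model of multi-domain completion has this property. Our proof uses the $C^3$ regularity of the couplings, and we do not know whether Lipschitz gradients would suffice.

## Appendix A. Proof of Theorem 1

We use the following classical facts (see ADH, 2024, Section 2). Every Hardy field lies in a maximal one, $K$. This field contains $\mathbb R(t)$, is real closed, and is closed under exponentials, logarithms of positive elements and antiderivatives. By quantifier elimination, a semi-algebraic statement holds at $q\in K^l$ exactly when it holds at $q(t)$ for all large $t$. We call this *transfer*. In particular, $K$ is closed under semi-algebraic functions.

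An integrable germ in $K$ is $o(\phi)$ for every non-integrable $\phi\in K$, because their ratio has a limit. A bounded germ $u$ is monotone, so $u'$ is integrable and is $o(1/t)$. Applying this repeatedly to $t^ku^{(k)}$ gives $u^{(k)}=o(t^{-k})$ for all $k\ge1$.

A *$K$-family* is a family of sets $S_t=\{x:(q(t),x)\in\Sigma\}$, where $\Sigma$ is semi-algebraic and $q\in K^l$. A family of functions is a $K$-family if its epigraphs form one. The first lemma is related to the estimates for tame sweeping processes of Daniilidis and Drusvyatskiy (2017).

**Lemma 2** (integrable motion). *Let $S_t$ be a $K$-family of subsets of a fixed ball $\mathcal B$. There is a positive integrable $\beta\in K$ such that, for large $t$, each point of $S_t$ is within $\beta(t)$ of a point of $S_{t+1}$.*

*Proof.* After passing to a transcendence basis, we may assume that the entries of $q$ are algebraically independent over $\mathbb R$. The function $\Delta(q,x)=\min\{1,\operatorname{dist}(x,\Sigma_q)\}$ is semi-algebraic and 1-Lipschitz in $x$. Define the semi-algebraic function
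$$\Lambda(q,\xi,x)=\limsup_{s\to0,\ \tilde\xi\to\xi}\frac{|\Delta(q+s\tilde\xi,x)-\Delta(q,x)|}{|s|}\in[0,\infty].$$

Let $x$ be a point of $\mathcal B$ with coordinates in $K$, and extend $q$ to a transcendence basis $\tilde q$ of $\mathbb R(q,x)$. Write $x=\omega(\tilde q)$ with $\omega$ semi-algebraic, and put $\psi(\tilde q)=\Delta(q,\omega(\tilde q))$. Both $\omega$ and $\psi$ are $C^1$ outside the zero set of a non-zero polynomial, hence near $\tilde q(t)$ for large $t$. Moving $\tilde q$ in directions close to $\tilde q'$ and using the Lipschitz property gives
$$\Lambda(q,q',x)\le|\psi(\tilde q)'|+\|x'\|.$$
The right side is integrable, because $\psi(\tilde q)$ and $x$ are bounded.

As $x$ varies, the values $\Lambda(q,q',x)$ form a semi-algebraic subset of $K$ bounded by $1$. Its supremum $\beta_1$ exists in $K$ and is at most twice one of these values, so it is integrable. By transfer, for all large $t$ and all real $x\in\mathcal B$, the Dini derivatives of $t\mapsto\Delta(q(t),x)$ are bounded in absolute value by $\beta_1(t)$. Since $\beta_1$ is eventually non-increasing, $\beta=\beta_1+t^{-2}$ has the required property. ∎

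**Lemma 3** (finite length for moving objectives). *Let $E_t:\mathbb R^n\to(-\infty,\infty]$ be a $K$-family, let $\beta_0\in K$ be positive and integrable, and let $a,A,R>0$. Let $v_t,v_t^+$ be sequences in the ball of radius $R$ such that $|E_t(v_t^+)|$ grows at most polynomially. Suppose that, for large $t$, we have $\|v_{t+1}-v_t^+\|\le\beta_0(t)$ and*

$$E_t(v_t^+)+a\|v_t^+-v_t\|^2\le E_t(x)+A\big(\|x-v_t\|^2+\beta_0(t)^2\big)\quad\text{whenever }\|x\|\le R. \tag{5}$$

*Then $v_t$ converges.*

*Proof.* Put $\delta_t=\|v_t^+-v_t\|$ and $P_t=\sum_{k\le t}\delta_k$. It suffices to show that $P_t$ is bounded, so suppose that $P_t\to\infty$.

Apply Lemma 1 twice, keeping $\beta_0$ and the parameters of $E_t$ in the field. We obtain a maximal Hardy field, again called $K$, with germs $\tau$ and $c$ such that:

- $\tau(t)\ge P_t$ eventually, and $\tau(t)\le P_t+1$ infinitely often;
- $|c(t)-E_t(v_t^+)|\le e^{-t}$ infinitely often.

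The germ $\phi=\tau'$ is positive and non-integrable. It is bounded, because $P_t=O(t)$. As $t^2\phi$ increases to infinity, $\phi(t+1)\ge\phi(t)/2$ eventually. The numbers $u_t=(E_t(v_t^+)-c(t))/\phi(t)$ have a subsequence tending to $0$.

Apply Lemma 2, taking $\beta\ge\beta_0$, to
$$S_t=\{(x,u):\|x\|\le R,\ |u|\le1,\ E_t(x)\le c(t)+\phi(t)u\}.$$
If $u_t\le1$, then $(v_t^+,\max\{u_t,-1\})\in S_t$. Take $(x,u)\in S_{t+1}$ within $\beta(t)$ of this point, and insert $x$ in (5) at time $t+1$. For large $t$ we have $\|x-v_{t+1}\|\le2\beta(t)$ and $\beta(t)\le\phi(t+1)$, so

$$u_{t+1}+a\,\frac{\delta_{t+1}^2}{\phi(t+1)}\le\max\{u_t,-1\}+(1+5A)\beta(t). \tag{6}$$

Start at a late time at which $|u_t|\le1/4$ and the remaining errors in (6) sum to at most $1/4$. By induction, $u_t\le1/2$ from then on. If some later $u_t$ were at most $-1$, all subsequent values would be at most $-3/4$, contradicting the subsequence above.

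Hence (6) telescopes, and $\sum_t\delta_t^2/\phi(t)<\infty$. Since $\phi$ is monotone and bounded, $\sum_{k\le t}\phi(k)=\tau(t)+O(1)$. The Cauchy–Schwarz inequality now gives $P_t=O(\sqrt{\tau(t)})$. This is impossible, because $P_t\to\infty$ and $\tau(t)\le P_t+1$ infinitely often. ∎

*Proof of Theorem 1.*

**Step 1: the frame.** Apply Lemma 1 to the coordinates of $Z_t$ in turn, each time restricting $\mathcal T$ to the contact times just obtained. This gives a Hardy curve $\gamma$ with $\|Z_t-\gamma(t)\|=O(e^{-t})$ along a subsequence.

Apply the lemma once more, over all large integers, to $\|Z_t-\gamma(t)\|$, and call the majorant $\epsilon$. Both $\gamma$ and $\epsilon$ are bounded, since their coordinates are monotone and bounded along subsequences. Let $K$ be a maximal Hardy field containing them.

Suppose that (3) fails for this $\gamma$. Then $\epsilon\ge t^{-N}$ for some $N$, and
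$$v_t=\frac{Z_t-\gamma(t)}{\epsilon(t)}$$
satisfies $\|v_t\|\le1$, $\liminf\|v_t\|=0$ and $\limsup\|v_t\|=1$. We obtain a contradiction by verifying the hypotheses of Lemma 3.

Let $\gamma^+=\sum_{k=0}^{N+2}\gamma^{(k)}/k!$, and define $\epsilon^+$ likewise. These germs lie in $K$ and differ from $\gamma(t+1)$ and $\epsilon(t+1)$ by $O(t^{-N-3})$. The germ
$$\beta_0=\|\gamma^+-\gamma\|+|\epsilon^+-\epsilon|+t^{-2}$$
is integrable. Also $q=\epsilon^+/\epsilon\to1$, because $t^{N+1}\epsilon$ increases and $\epsilon/t$ decreases. Put
$$v_t^+=\frac{Z_{t+1}-\gamma^+(t)}{\epsilon^+(t)}.$$
Then $\|v_{t+1}-v_t^+\|\le t^{-2}$ and $\|v_t^+\|\le2$ for large $t$. In the next two steps we omit $t$. All estimates are uniform for large $t$ and bounded arguments.

**Step 2: restoring a common objective.** Let
$$\hat f(x)=\epsilon^{-2}\big[f(\gamma+\epsilon x)-f(\gamma)-\epsilon\langle\nabla f(\gamma),x\rangle\big].$$
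Let $h_d(x^d)$ be the value of $\hat f$ when all other blocks are zero. Let $B_{de}$ be the mixed Hessian of $f_{de}$ at $\gamma$, with $B_{de}=0$ for non-edges. Since the couplings are $C^3$,
$$\hat f(x)=\sum_dh_d(x^d)+\sum_{d<e}\langle x^d,B_{de}x^e\rangle+\psi(x),\qquad \nabla\psi=O(\epsilon),\quad\nabla^2\psi=O(\epsilon).$$

With $\lambda_d=q^{-\ell(d)}$, define
$$\Phi(x)=\sum_d\lambda_dh_d(x^d)+\sum_{d<e}\lambda_d\langle x^d,B_{de}x^e\rangle+\psi(x),\qquad p^d=\nabla_d\Phi(v^{+,<d},v^{\ge d}).$$
Consistency gives $\lambda_c=q\lambda_d$ for every edge with $c<d$. The bilinear terms therefore match exactly in the identity

$$\lambda_d\nabla_d\hat f(qv^{+,<d},v^{\ge d})=p^d+O(|q-1|\epsilon)=p^d+O(\beta_0). \tag{7}$$

This is the only place where consistency is used.

Put $\gamma^{[d]}=(\gamma^{+,<d},\gamma^{\ge d})$. The gradient in (2) is evaluated at $\gamma^{[d]}+\epsilon(qv^{+,<d},v^{\ge d})$. The points $\gamma^{[d]}$ and $\gamma$ have the same $d$-th block, so $f_d$ does not distinguish them. The couplings have locally Lipschitz Hessians. Thus

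$$\epsilon^{-1}\nabla_df(Z_{t+1}^{<d},Z_t^{\ge d})=\epsilon^{-1}\nabla_df(\gamma^{[d]})+\nabla_d\hat f(qv^{+,<d},v^{\ge d})+O(\beta_0). \tag{8}$$

Substitute $X=\gamma^{+,d}+\epsilon^+x$ in (2) and multiply the objective by $\lambda_d/(\epsilon\epsilon^+)$. Up to a term independent of $x$, we have $q^{-1}\|qx-v^d\|^2=\|x-v^d\|^2+(q-1)\|x\|^2$. By (7) and (8), $v^{+,d}$ minimizes

$$\hat g^d(x)+\langle p^d+r^d,x\rangle+\frac{\lambda_d}{2\mu}\|x-v^d\|^2, \tag{9}$$

where $r^d=O(\beta_0)$ does not depend on $x$, and
$$\hat g^d(x)=\lambda_d\Big[\frac{g^d(\gamma^{+,d}+\epsilon^+x)}{\epsilon\epsilon^+}+\frac1\epsilon\Big\langle\nabla_df(\gamma^{[d]})+\frac{\gamma^{+,d}-\gamma^d}{\mu},x\Big\rangle+\frac{q-1}{2\mu}\|x\|^2\Big].$$

The functions $E_t=\Phi+\sum_d\hat g^d$ form a $K$-family. The values $g^d(X_{t+1}^d)$ are bounded below by assumption, and bounded above by comparison with a fixed point of $\operatorname{dom}g^d$ in (2). Hence $|E_t(v_t^+)|$ grows at most polynomially.

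**Step 3: the descent inequality.** The gradient of $\Phi-\hat f$ has Lipschitz constant $o(1)$. So $\nabla\Phi$ is uniformly Lipschitz on bounded sets. Moreover, there are constants $L'$ and $a>0$ such that $\nabla_d\Phi$ is $L'$-Lipschitz in block $d$ and $\lambda_d/\mu\ge L'+4a$. Updating one block at a time gives
$$\Phi(v^+)\le\Phi(v)+\langle p,v^+-v\rangle+\tfrac{L'}2\|v^+-v\|^2.$$
Since $\|p-\nabla\Phi(v)\|\le C\|v^+-v\|$, for $\|x\|\le2$ we also have
$$\Phi(v)+\langle p,x-v\rangle\le\Phi(x)+C\|v^+-v\|\,\|x-v\|+C\|x-v\|^2.$$

Compare $v^{+,d}$ with $x^d$ in (9), sum over $d$, and add these two inequalities. The result is
$$E_t(v^+)+2a\|v^+-v\|^2\le E_t(x)+C\big(\|v^+-v\|+\|x-v\|\big)\big(\|x-v\|+\beta_0\big).$$
The arithmetic–geometric mean inequality gives (5). By Lemma 3, $v_t$ converges. This contradiction proves (3).

**Step 4: the rates.** Let $\rho=\|\gamma-Z_*\|\in K$. If $\rho\le t^{-N}$ for every $N$, then (i) holds.

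Otherwise $\rho\ge t^{-N}$ for some $N$. Then $\rho_t\sim\rho(t)$, and $-t\rho'/\rho$ has a finite limit $\nu$, so $\rho=t^{-\nu+o(1)}$. The distance bound in Proposition 1 gives $\nu>0$. The bounded Hardy curve $(\gamma-Z_*)/\rho$ has a limit $\Theta$ and derivative $o(1/t)$. Hence
$$\gamma'=-\frac{\rho}{t}\big(\nu\Theta+o(1)\big).$$
Integrating over $[t,t+1]$ and using (3) proves (ii). In both cases (4) follows from Proposition 1. ∎

## Appendix B. Proof of Lemma 1

The division into cases and the construction through iterated logarithmic derivatives follow ideas of Sjödin (1971) and ADH (2023), who fill gaps in Hardy fields. We add a shooting argument that forces contact with the given sequence.

We need one deep result. A *ball* in a maximal Hardy field $K$ is a set $\{x\in K:x-c=O(\mathfrak m)\}$, where $c,\mathfrak m\in K$ and $\mathfrak m\ne0$.

**Proposition 2** (ADH). *Consider a nested family of balls in $K$ with empty intersection, and a non-zero differential polynomial $Q$ over $K$ of order $r$. There are a ball in the family and $\tau\in K$ with $\tau\to+\infty$ such that, for all $a<b$ in this ball, $Q(a)\ne0$ and*
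$$Q\big(a+(b-a)x\big)=Q(a)\big(1+R(x,\partial x,\dots,\partial^rx)\big),\qquad\partial=d/d\tau .$$
*Here $R$ is a polynomial over $K$ whose coefficients tend to $0$.*

In the terminology of ADH, this says that $Q$ has Newton degree zero in the cut of a divergent pseudo-Cauchy sequence. Maximal Hardy fields are $\omega$-free and newtonian (ADH, 2024, Theorem 11.19). They therefore have no proper immediate differentially algebraic asymptotic extension (ADH, 2017, Theorem 14.0.2). A positive Newton degree would produce such an extension (ADH, 2017, Section 11.4).

**Step 1: cuts.** A *cut* is a non-empty, proper, upward closed set $U\subset K$. A *centre* of $U$ is an element $c$ with $2(U-c)=U-c$.

Given a centre $c$, put $s=1$ if $c\notin U$ and $s=-1$ otherwise. Invariance under doubling gives a proper convex subgroup $W$ such that $y$ and $c$ lie on opposite sides of the cut exactly when $s(y-c)>W$. The group $W$ consists of the translations that preserve $U$.

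If $U$ has no centre, Proposition 2 applies to the balls $a+O(b-a)$ with $a\notin U$ and $b\in U$. These balls meet pairwise, so they are nested. To see that their intersection is empty, take any $c\in K$. For some $h$, the cut separates $c+h$ from $c+2h$. It crosses the line $c+\mathbb Rh$ at a point $\tilde c=c+\theta h$ with $\theta\in[1,2]$. For some $\tilde h$, the cut also separates $\tilde c+\tilde h$ from $\tilde c+2\tilde h$, and necessarily $\tilde h=o(h)$. The ball $\tilde c+O(\tilde h)$ belongs to the family and does not contain $c$.

**Step 2: unfolding the cut of the data.** Multiply the data by $e^t$ and add $e^t$ to $S$, so that the required tolerance becomes $1$. Take a maximal Hardy field $K\supseteq S$ and the cut
$$U_0=\{b\in K:\ b(t)\ge\eta_t\text{ for all large }t\in\mathcal T\}.$$
If some $b\in U_0$ has $b-1\notin U_0$, we are done. So assume that $U_0+\mathbb R=U_0$.

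Suppose that $U_i$ is a cut with $U_i+\mathbb R=U_i$. If it has no centre, stop. Otherwise choose a centre $c_i$, with sign $s_i$ and group $W_i\supseteq\mathbb R$, and consider the equation

$$z_i'=\exp(s_iy_{i+1}),\qquad\text{where } z_i=s_i(y_i-c_i). \tag{10}$$

It makes $y_i'$ an increasing function of $y_{i+1}$. We call $y_{i+1}$ the *lift* of $y_i$. The lift exists whenever $z_i'>0$, which happens on both sides of the cut.

Let $U_{i+1}$ be the set of $y_{i+1}\in K$ whose solutions $y_i$ lie in $U_i$. This is a cut. It is invariant under adding constants, because $c_i$ is a centre.

A *chain of height $r$* is a solution $(y_0,\dots,y_r)\in K^{r+1}$ of (10). Either $y_i\in U_i$ for all $i$, and the chain is *upper*, or this holds for no $i$, and the chain is *lower*.

Suppose that the recursion never stops. Put $J_i=\{z':z\in W_i\}$. Then $W_{i+1}=\{h:e^hJ_i=J_i\}$.

We claim that every $W_i$ contains an unbounded germ. Otherwise $J_i$ is the set of integrable germs. For $h\to+\infty$, the germ $h'e^{-h}$ is integrable and $h'$ is not, so $W_{i+1}$ also consists of the bounded germs. Then $\phi=\exp(s_ic_{i+1})$ is, up to constant factors, the largest integrable or the smallest non-integrable positive germ. The germs $\phi/(\int_t^\infty\phi)^{1/2}$ and $\phi/\int^t\phi$ rule out these two possibilities.

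Suppose in addition that $W_m\subseteq W_{m+1}$ for some $m$. Fix $h\in W_m$ with $h\to+\infty$. For $x\in W_m$ we have $h'e^x\in J_m$. For $x>W_m$ we have $h'e^x\notin J_m$. Indeed, if $h'e^x=z'$ with $z\in W_m$, then $z\to\infty$ and the integrable germ $z'/z^2$ is less than $h'$, so $x\le2\log z\in W_m$.

We may therefore continue the recursion with $s_i=s_m$, $c_i=s_m\log h'$ and $W_i=W_m$ for all $i>m$. This leaves three cases.

- **Case A.** The recursion stops at a cut $U_m$ with no centre.
- **Case B.** It never stops, and $W_0\supsetneq W_1\supsetneq\cdots$. We put $m=0$.
- **Case C.** It never stops, and (10) reads $z_i'=h'e^{z_{i+1}}$ for all $i\ge m$.

Say that a germ $y_i$ *respects* $u\in K$ if eventually $y_i\le u$ when $u\in U_i$, and eventually $y_i\ge u$ when $u\notin U_i$. In Cases B and C the following holds.

**(N)** *Given $i\le r$ and $u\in K$, the entry $y_i$ of a chain of height $r$ respects $u$ whenever $y_r$ is close enough to the cut $U_r$.*

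To prove this for $u\in U_i$, take $\omega\in W_i$ with $\omega\to+\infty$. Choose $\tilde u\in U_i$ that has a lift and satisfies $\tilde u\le u-\omega$. If $y_{i+1}$ respects the lift of $\tilde u$, then $y_i\le\tilde u+O(1)\le u$. The case $u\notin U_i$ is symmetric, and (N) follows by induction on $r-i$.

**Step 3: a criterion.** Let $H\subseteq K$ be a countable subfield closed under differentiation, exponentials and logarithms of positive elements. Let it contain $S$, all the centres $c_i$ and, in Case B, an element of each $W_i\setminus W_{i+1}$.

Consider germs $y_i$, not necessarily in $K$, that solve (10). We claim that $y_0$ lies in a Hardy field containing $H$ under the following conditions.

- In Case A: $y_m$ is eventually $C^k$ for each $k$, and $Q(y_m)$ is eventually non-zero for each non-zero differential polynomial $Q$ over $H$.
- In Cases B and C: each $y_i$ respects every element of $H$. In Case C we also require that, eventually,

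$$z_{i+1}\le2\log z_i\qquad(i\ge m). \tag{11}$$

In Case A, $y_m$ generates a Hardy field over $H$. By (10), a maximal extension of that field contains $y_{m-1},\dots,y_0$.

In Cases B and C, the conditions give $z_i\to\infty$ and $z_{i+1}=o(z_i)$ for $i\ge m$. The ring $H[e^{\pm z_i}:i>m]$ is closed under differentiation. Take two distinct terms of a Laurent polynomial in these generators. The logarithm of their absolute ratio is $x+(k+o(1))z_i$, for some $i$, some $x\in H$ and some integer $k\ne0$. If $x\in W_i$, then $x=o(z_i)$. Otherwise $z_i=o(x)$. Either way, the ratio tends to $0$ or $\infty$.

So one term dominates, and every non-zero element of the ring is eventually non-zero. Its fraction field is a Hardy field, and a maximal extension contains $y_{m+1},\dots,y_0$. This proves the claim.

**Step 4: shooting.** We construct the $y_i$ in stages $k=1,2,\dots$. Stage $k$ has height $r=m$ in Case A and $r=m+k$ otherwise. It starts from functions whose germs form an upper chain $b$, with $y_0(t)\ge\eta_t$ for all $t\in\mathcal T$ beyond a fixed initial time.

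Choose a lower chain $a$ and an upper chain $b^*$ with $b^*_r\le b_r$. By adjusting constants of integration, we may arrange that $b_i^*\le b_i$ for all $i$. The top entries and a germ $\tau\to+\infty$ are specified in Step 5.

In Case C all three chains will have $z_r\ge0$. For $m\le i<r$, their entries $z_i$ then tend to infinity. They also satisfy (11) strictly, because $z_i'/z_i^2$ is integrable and $h'$ is not.

Choose $T=T_k\ge T_{k-1}+1$ beyond all earlier contact points. Take it so large that the current functions agree with $b$ on $[T,\infty)$, and the finitely many eventual inequalities used at this stage hold there. These include $a_i\le b_i^*\le b_i$ and $b_0^*(t)\ge\eta_t$ for $t\in\mathcal T$. In Case C they include $z_i\ge10$, for $m\le i<r$, on all three chains.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\sigma\in[0,\infty]$, put
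$$\omega_\sigma=b_r+\chi\big(\tau-\tau(T)\big)(a_r-b_r)+\chi\big(\tau-\tau(T)-\sigma\big)(b_r^*-a_r),$$
where the last term is zero for $\sigma=\infty$. Let $y^\sigma$ solve (10) on $[T,\infty)$, with initial values $b_i(T)$ and top entry $y_r=\omega_\sigma$. In Case C, use instead the capped top entry
$$z_r=\min\{s_r(\omega_\sigma-c_r),\ 2\log z_{r-1}\}.$$

The equation for $z_{r-1}$ is then a scalar, locally Lipschitz equation with a global solution. The three chains satisfy it with their own top entries in place of $\omega_\sigma$. In every case, comparison gives
$$a_i\le y_i^\sigma\le b_i,\qquad\text{and}\qquad y_i^\sigma\ge b_i^*\ \text{ when }\sigma=0 .$$
Moreover, $y_i^\sigma(t)$ is continuous and non-increasing in $\sigma$.

The cap is eventually inactive. Indeed, $s_r(\omega_\sigma-c_r)$ eventually equals a germ $x\ge0$ of $K$. The germ $\xi=e^{-x/2}$ is bounded, so $|\xi'|\le h'/2$ eventually. The cap is active when $1/z_{r-1}>\xi$, and at such times $(1/z_{r-1}-\xi)'\le-h'/2$. Since $h\to\infty$, this difference becomes non-positive and stays so.

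Thus the germs of $y^\sigma$ form an upper chain with top entry $b_r^*$ when $\sigma<\infty$, and a lower chain when $\sigma=\infty$. In particular, $y_0^\infty(t)<\eta_t$ for some $t\in\mathcal T$ with $t\ge T$. The same inequality holds for some finite $\sigma_1$.

Because $y_0^{\sigma_1}-1\in U_0$, all the functions $y_0^\sigma$ with $\sigma\le\sigma_1$ exceed the data outside one finite subset of $\mathcal T$. The intermediate value theorem gives $\sigma\in[0,\sigma_1]$ with
$$\min_{t\in\mathcal T,\ t\ge T}\big(y_0^\sigma(t)-\eta_t\big)=0 .$$
Keep this solution for the next stage. In Cases B and C, append the lift of $b_r^*$ to its chain.

Since $T_k\to\infty$, the stages define limiting functions $y_i$ that eventually solve (10). The function $y_0$ majorizes the data and equals them infinitely often.

**Step 5: meeting the criterion.** In Case A, enumerate the non-zero differential polynomials over $H$, and let $Q_k$ be the product of the first $k$. Step 1 gives nested intervals $[a^{(k)},b^{(k)}]$ straddling the cut $U_m$, and germs $\tau_k$, for which the identity of Proposition 2 holds with $Q=Q_k$.

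At stage $k$, use $\tau=\tau_k$ and the top entries $a_m=a^{(k)}$, $b_m=b^{(k)}$ and $b_m^*=b^{(k+1)}$. Write $\omega_\sigma=a^{(k)}+(b^{(k)}-a^{(k)})x$. Bounded germs of $K$ have bounded $\partial$-derivatives of every order. Hence the derivatives of $x$ up to the order of $Q_k$ are bounded uniformly in $\sigma$ and in large $T$.

So, for large $T_k$, the function $\omega_\sigma$ is $C^k$ and $Q_k(\omega_\sigma)$ has no zero on $[T_k,\infty)$. The pieces join smoothly because $\chi$ is flat at $0$. The criterion of Step 3 holds.

In Cases B and C, take $\tau=t$ and enumerate the pairs $(i,u)\in\mathbb N\times H$. Start from any upper chain of height $m+1$, with $z_{m+1}\ge0$ in Case C. At stage $k$, choose $a_r$ and $b^*_r$ so close to the cut that (N) applies to those of the first $k$ pairs that have $i\le r$. Also require $z_r\to\infty$ for both, so that their lifts exist. In Case C require $z_r\ge2h$, so that the lifts have $z_{r+1}\ge0$.

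Both chains $a$ and $b$ then respect the pairs treated at the preceding stage. We include these inequalities in the choice of $T_k$. Since $a_i\le y_i\le b_i$ on $[T_k,T_{k+1}]$, each limiting function $y_i$ respects every element of $H$.

It remains to check (11) in Case C. At each stage, it holds for $i=r-1$ because of the cap, and it holds at time $T$ for all $m\le i<r$. Suppose that it holds on $[T,\infty)$ for the index $i+1$, so that $z_{i+1}'\le h'z_{i+1}^2$. Wherever $z_{i+1}\ge2\log z_i$, we have
$$(2\log z_i)'=\frac{2h'e^{z_{i+1}}}{z_i}\ge2h'e^{z_{i+1}/2}>h'z_{i+1}^2\ge z_{i+1}',$$
because $z_{i+1}\ge10$. So (11) persists for the index $i$. Downward induction completes the proof. ∎

## Appendix C. Proof of Theorem 3

**Step 1: the instance.** Take a cycle $d_1,\dots,d_n$ of $\Gamma$ along which the index rises $n_+$ times and falls $n_-\ne n_+$ times. For $0<|\vartheta|<\pi/n$, define a Hermitian matrix $A$, with indices modulo $n$, whose only non-zero entries are
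$$A_{ll}=a_0=\tfrac12\cos\vartheta,\qquad A_{l+1,l}=\overline{A_{l,l+1}}=-\tfrac14e^{i\vartheta}.$$
Its eigenvalues are $\frac12[\cos\vartheta-\cos(\vartheta-2\pi l/n)]$. So $A\succeq0$, and its kernel is spanned by the all-ones vector $\mathbf 1$.

Fix an integer $j\ge1$ with $1/j<\eta$, and put $k=2j+2$. For $u=u_1+iu_2=re^{i\theta}$, let $\varphi(0)=0$ and

$$\varphi(u)=r^k\Big(1+\frac{u_1u_2}{\sqrt{u_2^2+r^k}}\Big)=r^k+r^{k+1}\frac{\cos\theta\,\sin\theta}{\sqrt{\sin^2\theta+r^{2j}}}. \tag{12}$$

Near $0$, the bounded function $u_2/\sqrt{u_2^2+r^k}$ has first derivatives $O(r^{-k/2})$ and second derivatives $O(r^{-k})$. Hence $\varphi$ is $C^2$, with $\nabla\varphi=O(r^{j+2})$ and $\nabla^2\varphi=O(r)$.

Use a semi-algebraic $C^2$ cut-off at a small radius to join $\varphi$ to a small positive multiple of $r^2$. This leaves $\varphi$ unchanged near $0$ and gives $\|\nabla^2\varphi\|_{\rm op}\le1/4$ everywhere.

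Put $\bar X=\operatorname{diag}(2+\mu w_2,1)$. Let the real and imaginary parts of $z_l\in\mathbb C$ be the two diagonal entries of $X^{d_l}-\bar X$. Let $\xi$ collect all remaining entries of the matrices $X^d-\bar X$. Define
$$f(Z)=\frac1\mu\Big(\frac12z^*Az+\varphi(z_1)+\frac14\|\xi\|^2\Big)-\sum_d\big(w_1X^d_{11}+w_2X^d_{22}\big).$$
This loss is coercive, and Assumption 1 holds with $L=3/(4\mu)$.

When $\xi=0$ and $z$ is small, each matrix to be thresholded is diagonal and close to $\bar X+\mu\operatorname{diag}(w_1,w_2)$. Weighted singular value thresholding solves (2) (Chen, 2018, Section 2), and here it subtracts $\mu\operatorname{diag}(w_1,w_2)$. So $\xi$ stays zero, and one sweep is

$$(I+N)(z^+-z)=-Az-\nabla\varphi(z_1)\,e_1. \tag{13}$$

Here $N_{ll'}=A_{ll'}$ if $d_{l'}<d_l$ and $N_{ll'}=0$ otherwise, and the gradient of $\varphi$ is read as a complex number.

**Step 2: reduction to the plane.** Let $m=\mathbf 1^*(I+N)\mathbf 1$. Since $A=a_0I+N+N^*$ and $A\mathbf 1=0$,
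$$\operatorname{Re}m=n(1-a_0/2)>0,\qquad\operatorname{Im}m=-\tfrac14(n_+-n_-)\sin\vartheta\ne0 .$$
Choose the sign of $\vartheta$ so that $\zeta=1/m=\zeta_1+i\zeta_2$ has $\zeta_1,\zeta_2>0$. Put $u=\zeta\,\mathbf 1^*(I+N)z$. By (13),
$$u^+=u-\zeta\nabla\varphi(z_1).$$
The linear map $z\mapsto z-u\mathbf 1$ vanishes on $\ker A$. Hence $\|z-u\mathbf 1\|\le C\|z\|_A$, where $\|z\|_A^2=z^*Az$.

For the linear part $\Delta=-(I+N)^{-1}Az$ of the step, direct expansion gives
$$\|z+\Delta\|_A^2=\|z\|_A^2-(2-a_0)\|\Delta\|^2.$$
Since $\Delta=0$ only on $\ker A$, there are $\kappa<1$ and $C_1>0$ with
$$\|z^+\|_A\le\kappa\|z\|_A+C_1|\nabla\varphi(z_1)|.$$

Put $p=\nabla\varphi(u)$ and $C_2=4C_1/(1-\kappa)$, and suppose that $\|z\|_A\le C_2|p|$. Because $\nabla^2\varphi\to0$ at the origin, as $u\to0$ we have

$$\nabla\varphi(z_1)=p+o(|p|),\qquad u^+-u=-\zeta p+o(|p|),\qquad\nabla\varphi(u^+)=p+o(|p|). \tag{14}$$

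For small $u$, it follows that $\|z^+\|_A\le(\kappa C_2+2C_1)|p|\le C_2|\nabla\varphi(u^+)|$. So the assumed inequality persists. We also have
$$\varphi(u^+)=\varphi(u)-(\zeta_1+o(1))|p|^2.$$

Write $p=e^{i\theta}(p_r+ip_\theta)$. Differentiating (12) gives

$$p_r=kr^{k-1}+O(r^k),\qquad p_\theta=r^k\Big[\frac{r^{2j}\cos^2\theta}{(\sin^2\theta+r^{2j})^{3/2}}-\frac{\sin^2\theta}{(\sin^2\theta+r^{2j})^{1/2}}\Big]\ge-r^k. \tag{15}$$

Start from $\xi=0$ and $z=u_0\mathbf 1$, with $u_0\ne0$ small. Since $\varphi\sim r^k$ and $|p|\ge r^{k-1}$ near $0$, the iterates $u_t$ stay small and tend to $0$. They never vanish, because $|u^+-u|=o(r)$. Hence $Z_t\to Z_*=(\bar X,\dots,\bar X)$, and $\|Z_t-Z_*\|$ is comparable to $r_t=|u_t|$.

**Step 3: rotation and large steps.** By (14),
$$\log(u^+/u)=-\zeta(p_r+ip_\theta)/r+o(|p|/r).$$
By (15), $\zeta_2p_r+\zeta_1p_\theta\ge c|p|$ for a constant $c>0$. The arguments $\theta_t$ of $u_t$ can therefore be chosen so that
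$$c\,\frac{|p_t|}{r_t}\le\theta_t-\theta_{t+1}\le C\,\frac{|p_t|}{r_t}=O(r_t^{j+1}),\qquad\Big|\log\frac{r_{t+1}}{r_t}\Big|\le C(\theta_t-\theta_{t+1}).$$
Since $r_t\to0$, the second inequality forces $\theta_t\to-\infty$. The decrements tend to zero, so the iterates have no limiting direction.

For a large integer $M$, let $T$ be the last index with $\theta_T\ge-M\pi$. Then $|\sin\theta_T|=O(r_T^{j+1})$, which is less than $r_T^j$. Formula (15) gives $p_\theta\ge cr_T^{k-j}$ at this iterate. Since $u$ is a linear function of $Z-Z_*$,
$$\|Z_{T+1}-Z_T\|\ge c\,|u_{T+1}-u_T|\ge c\,r_T^{\,j+2}.$$

Before time $T$, the angle crossed the interval $[-M\pi+\pi/6,\,-M\pi+5\pi/6]$, at radii comparable to $r_T$. On that interval $|p|=O(r^{k-1})$, so each angular decrement was $O(r_T^{2j})$. Thus $T\ge c\,r_T^{-2j}$, and
$$\|Z_{T+1}-Z_T\|\ge c\,T^{-1/2-1/j}$$
for infinitely many $T$. Since $1/j<\eta$, the theorem follows. ∎
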